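\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\XX}{\mathbf X}
\newcommand{\cG}{\mathcal G}
\newcommand{\cT}{\mathcal T}
\newcommand{\wh}{\widehat}
\newcommand{\tu}{\tilde u}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\title{A doubly robust test for a continuous treatment effect\\ with proportionally many confounders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A doubly robust test of a flat dose-response curve stays valid when one of its two working models is wrong, but existing theory needs the other model to be estimated very accurately. Without sparsity, the condition of Doss et al.\ (2022) allows $d=o(n^{1/10})$ confounders in a sample of size $n$. We ask how many confounders such a test can adjust for at no cost in its rate of detection, and show that the answer is of order $n$. Take any smooth log-linear model for the treatment density, a linear model for the outcome, and sub-Gaussian covariates with unknown distribution. For $d$ up to a constant multiple of $n$, we construct an explicit test whose wild bootstrap $p$-value is asymptotically uniform if either model is correct. It attains the minimax separation rate of a randomized experiment, although neither nuisance function can be estimated consistently. The construction rests on integration by parts in the observed doses. We also prove two lower bounds. The usual doubly robust pseudo-outcome has worst-case bias of order at least $d/n$, however the propensity score is estimated from the covariates and doses. If $d/n\to\infty$, no test attains the rate of a randomized experiment, and if $d\ge n^{1+\epsilon}$, no test is uniformly consistent.
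\end{abstract}

\section{Introduction}

Our subject is testing, from observational data, whether the mean potential outcome is constant in a continuous treatment. Such a test has a causal meaning only if it adjusts for every confounder, so an analyst has good reason to include many covariates. Each added covariate, however, makes it harder to estimate the two nuisance functions used in the adjustment: the outcome regression and the conditional density of the treatment, or propensity score.

Doss et al.\ (2022) built a test from the pseudo-outcome of Kennedy et al.\ (2017). It is doubly robust, meaning that its null $p$-value is asymptotically uniform when either nuisance model is correct. With bandwidth $h\asymp n^{-1/5}$, their statistic is insensitive to a bias of order $o\{(n\sqrt h)^{-1/2}\}$, and they assume that the product of the two nuisance errors is this small. With $d$ covariates and no sparsity, a correct model has error of order $\sqrt{d/n}$ and a wrong model has error of order one. Their condition then reads $d=o(n^{1/10})$. They examine larger dimensions by simulation. With $d=100$ their test rejects a true null about half of the time. Cross-fitting repairs the level in that experiment, but lowers the power in their other experiments. This raises a question: how many confounders can a doubly robust test adjust for?

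We answer it for log-linear treatment models and linear outcome models.
\begin{enumerate}
\item For $d$ up to a constant multiple of $n$, there is a doubly robust test that detects $s$-smooth alternatives at the rate $n^{-2s/(4s+1)}$. This rate is optimal even without confounding. If $d=o(n)$ and both models are correct, the test has the same asymptotic power as its version that knows both nuisance functions and uses all $n$ observations.
\item The usual pseudo-outcome cannot reach this range. For every estimator of the propensity score, its bias can be of order $d/n$. This exceeds the tolerance above once $d\gg n^{1/2}h^{-1/4}\asymp n^{11/20}$.
\item If $d/n\to\infty$, no test attains the rate $n^{-2s/(4s+1)}$, even when the covariates are known to be standard normal.
\end{enumerate}

The main ingredient is a new estimator $\wh w$ of the inverse propensity score $1/\pi_0$. When $d\asymp n$ it cannot be uniformly consistent in norm. Nevertheless, its integral against any fixed square-integrable function of the covariates has error $n^{-1/2+o(1)}$. Only such integrals enter the bias of the test. The factor $n^{o(1)}$ is absorbed by the slack $h^{-1/4}$ in the tolerance, the same slack that makes the test of Doss et al.\ doubly robust.

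Subsections~\ref{sec:lit1} and~\ref{sec:lit2} review earlier work. Section~\ref{sec:setup} describes the models, the test and the assumptions, and Section~\ref{sec:main} states the results. Complete proofs are in the appendices.

\subsection{Literature on testing for a continuous treatment effect}\label{sec:lit1}

Quadratic statistics calibrated by the wild bootstrap go back to H\"ardle and Mammen (1993). Hong and White (1995) study series versions, and Ingster (1993) gives the minimax rates. In the causal problem, Westling (2022) and Hudson et al.\ (2023) propose alternatives to the test of Doss et al. Su, Ura and Zhang (2019) and Colangelo and Lee (2020) allow many covariates through sparsity or assumed rates for machine learning estimators. All of this causal work requires a consistent estimator of at least one nuisance function. Training the two nuisance estimators on separate samples, as we do, is an idea of Newey and Robins (2018).

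\subsection{Literature on adjustment for many covariates}\label{sec:lit2}

Without sparsity, plug-in weighting estimators acquire a visible bias at $d\asymp\sqrt n$ (Cattaneo, Jansson and Ma, 2019). The jackknife extends their range to about $n^{2/3}$ (Lin et al., 2024). Corrections of growing order reach dimensions within logarithmic factors of $n$ for certain functionals (Liu et al., 2017; Chang and Kuchibhotla, 2026), and Zhang, Liu and Zhang (2026) develop such corrections for general treatments. For $d\asymp n$ there are results on binary treatments and missing data by Celentano and Wainwright (2023), Chen, Liu and Mukherjee (2024) and Jiang et al.\ (2025). These assume a correct outcome model, and covariates that are Gaussian or close to it. Here the outcome regression is unrestricted when the treatment model is correct, and the covariates may have any nondegenerate sub-Gaussian law.

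Verzelen and Gassiat (2018) show that explained variance cannot be estimated when $d\ge n^{1+\epsilon}$ and the covariance matrix is unknown, although it can be for $d=o(n^2)$ when that matrix is known. Our impossibility theorem holds with known covariance. Its source is the freedom in the outcome regression that double robustness demands.

Several classical ideas enter our weights. The coefficient estimator is a corrected form of weighted score matching (Hyv\"arinen, 2005, 2007). Writing a natural parameter as the mean of a divergence recalls Rugh's (1997) formula for temperature. Normal approximation through iterated integration by parts appears in Chatterjee (2009) and Bellec and Zhang (2021). Subtracting half a variance inside an exponential is the standard correction for normal measurement error (Stefanski, 1989; Nakamura, 1990). What we add is an observable substitute for that variance, and a proof that the correction is accurate to order $n^{-1/2+o(1)}$ in proportional dimension without normality.

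\section{Setup and method}\label{sec:setup}

\subsection{Notation, data and setup}

The data are $n$ independent copies of $(L,A,Y)\sim P$, with covariates $L$, treatment $A\in[0,1]$ and outcome $Y$. The law $P$ may change with $n$. Let $\pi_0(a\mid l)$ be the conditional density of $A$, let $\mu_0(l,a)=\EE(Y\mid L=l,A=a)$, and put $\theta_0(a)=\EE\mu_0(L,a)$. We test
\[
H_0:\ \theta_0\text{ is constant on }[0,1].
\]
Given features $x=x(L)\in\RR^d$, the working models are
\begin{equation}\label{eq:models}
\pi_\gamma(a\mid l)\propto\exp\{\gamma^T(\psi(a)\otimes x(l))\},\qquad
\mu_\beta(l,a)=\beta^Tz(l,a),\quad z(l,a)=\chi(a)\otimes x(l).
\end{equation}
Here $\psi:[0,1]\to\RR^J$ is a fixed $C^4$ function such that $1,\psi_1,\dots,\psi_J$ are linearly independent, and $\chi$ is a fixed vector of linearly independent continuous functions. If $x$ contains an intercept, $\psi(a)=(a,a^2)$ covers truncated normal regression with unknown variance. Richer choices let the covariates change the skewness or the number of modes. Put $p=Jd$.

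We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The symbol $\PP$ denotes integration over a new copy of $L$ with all estimates held fixed, and $\|g\|_{P,r}=(\PP|g|^r)^{1/r}$. The norm $\|W\|_r=(\EE|W|^r)^{1/r}$ averages over all randomness, while $\|\cdot\|_{L_2}$ refers to Lebesgue measure on $[0,1]$. A vector $x$ is $K$-sub-Gaussian if $\EE\exp\{(u^Tx)^2/K^2\}\le2$ for all unit vectors $u$. Finally, $\Phi$ is the standard normal distribution function and $z_{1-\alpha}=\Phi^{-1}(1-\alpha)$.

\subsection{Proposed method}

The inverse propensity score is a mixture of exponentials:
\begin{equation}\label{eq:inverse}
\frac1{\pi_\gamma(a\mid l)}=\int_0^1e^{\delta^T\gamma}\,dt,\qquad
\delta=\delta(l,a,t)=\{\psi(t)-\psi(a)\}\otimes x(l).
\end{equation}
When $d\asymp n$, an estimate of $\delta^T\gamma$ has error of order one, so its exponential is biased. We need an almost unbiased estimator of $\gamma$ and an accurate measure of its noise. Both come from differentiating in the observed doses.

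For a training sample $(L_j,A_j)_{j\le m}$, let $X_j=I_J\otimes x(L_j)^T$, a $J\times p$ matrix, and let $\partial_j=\partial/\partial A_j$. Define
\begin{gather}
f(a)=a(1-a)\psi'(a),\qquad B(a)=a(1-a)\psi'(a)\psi'(a)^T,\notag\\
M=I_p+\sum_jX_j^TB(A_j)X_j,\qquad v_j=M^{-1}X_j^Tf(A_j),\notag\\
\wh\gamma=-\sum_j\partial_jv_j,\qquad \wh\Omega=\sum_j(\partial_j\wh\gamma)v_j^T.\label{eq:est}
\end{gather}
The derivatives act on $M$ too, and they have closed forms. Let $\XX$ be the $mJ\times p$ matrix that stacks the $X_j$, and let $H=\XX M^{-1}\XX^T$, with $J\times J$ blocks $H_{ij}$. Then
\begin{equation}\label{eq:y}
\wh\gamma=M^{-1}\XX^Ty,\qquad y_j=-f'(A_j)+B'(A_j)H_{jj}f(A_j),
\end{equation}
where $y$ stacks the $y_j$. The first term of $y_j$ gives ordinary score matching, and the second corrects for leverage. With the bounded exponential $e_m(u)=1/(e^{-u}+1/m)$, our weights are
\begin{equation}\label{eq:w}
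\wh w(l,a)=\int_0^1e_m\Big(\delta^T\wh\gamma-\frac12\delta^T\wh\Omega\delta\Big)\,dt .
\end{equation}

We use a series form of the quadratic statistic, which avoids estimating the marginal density of $A$. Let $\phi(a)\in\RR^k$ list orthonormal functions in $L_2[0,1]$ that are orthogonal to the constants. The number $k$ plays the role of $1/h$. The test has four steps.
\begin{enumerate}
\item Split the data into two training samples of size $m$ and a test sample of size $N=n-2m$.
\item Compute $\wh w$ from the first training sample. Compute $\wh\mu=\mu_{\wh\beta}$ by least squares from the second.
\item On the test sample, compute
\[
U_i=\phi(A_i)\wh w(L_i,A_i)\{Y_i-\wh\mu(L_i,A_i)\}+\int_0^1\phi(a)\wh\mu(L_i,a)\,da,\qquad
T_n=\frac1N\sum_{i\ne j}U_i^TU_j .
\]
\item With independent fair signs $\varepsilon_i$, let $T_n^*=N^{-1}\sum_{i\neq j}\varepsilon_i\varepsilon_jU_i^TU_j$. The $p$-value is $\wh p=P^*(T_n^*\ge T_n)$, where $P^*$ is probability given the data. Reject if $\wh p\le\alpha$.
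\end{enumerate}

\subsection{Assumptions}

Fix a constant $K$. The first assumption serves only to identify $\theta_0(a)$ with the mean of the potential outcome $Y^a$.

\medskip\noindent\textbf{Assumption I.} $Y=Y^A$, and $\EE(Y^a\mid L,A)=\EE(Y^a\mid L)$ for every $a$.

\medskip\noindent\textbf{Assumption D.}
\begin{enumerate}
\item $x$ is $K$-sub-Gaussian and $\EE xx^T\succeq I_d/K$.
\item $\PP\{\pi_0(a\mid L)^4+\pi_0(a\mid L)^{-2}\}\le K$ for every $a$.
\item $1/K\le\Var(Y\mid L,A)\le K$, and $\PP\,\EE(Y^8\mid L,A=a)\le K$ for every $a$.
\end{enumerate}

\noindent\textbf{Assumption M.} At least one of the following holds, and we need not know which.
\begin{itemize}
\item[(M$_\pi$)] $\pi_0=\pi_\gamma$ for some $\gamma$ with $|\gamma|\le K$.
\item[(M$_\mu$)] $\mu_0=\mu_\beta$ for some $\beta$.
\end{itemize}

\noindent\textbf{Assumption E.}
\begin{enumerate}
\item $\sup_a|\phi(a)|^2\le Kk$, and $n^\epsilon\le k=o(n)$ for some fixed $\epsilon>0$.
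\item $nk^{-1/4}\le m\le n/3$.
\item $d\le\kappa m$, where $\kappa=\kappa(K,\psi,\chi)>0$ is the constant in Lemma~\ref{lem:design}.
\end{enumerate}

Assumption D allows discrete and dependent features, and replaces uniform positivity by a moment bound. Cosines satisfy the bound on $\phi$, as do piecewise polynomials of fixed degree on equal intervals. The choice $m=\lfloor n/3\rfloor$ permits $d\asymp n$. In Appendices~\ref{app:lemmas}--\ref{app:test}, the positive constants $c,C$ depend only on $K,\psi,\chi$ and on any fixed moment order in use. Throughout, $n$ is taken sufficiently large.

\section{Main results}\label{sec:main}

Let $\cT$ denote the two training samples, and put $\Sigma=\Cov(U_1\mid\cT)$ and $V=2\tr\Sigma^2$. The limits below hold along every sequence of laws satisfying the assumptions, and hence uniformly over such laws.

\begin{theorem}\label{thm:null}
Let Assumptions D, M and E hold. Then $ck\le V\le Ck$ with probability tending to one, and
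\[
\sup_t|P^*(T_n^*\le t\sqrt V)-\Phi(t)|\to_p0 .
\]
Under $H_0$, $T_n/\sqrt V$ converges in law to $N(0,1)$, and $\wh p$ converges in law to the uniform distribution on $[0,1]$.
\end{theorem}

\noindent\emph{Proof outline for Theorem~\ref{thm:null}.} Given $\cT$, the $U_i$ are independent with mean $\int\phi(\theta_0+b)$, where
\begin{equation}\label{eq:b}
b(a)=\PP\big[\{\mu_0(L,a)-\wh\mu(L,a)\}\{\pi_0(a\mid L)\wh w(L,a)-1\}\big].
\end{equation}
We need $N\|b\|_{L_2}^2=o_p(\sqrt k)$. Both factors in \eqref{eq:b} may be of order one, so the Cauchy--Schwarz inequality does not help. The factors are independent, though. It therefore suffices that the factor from the correct model has a small integral against any fixed function. This is elementary for least squares. For the weights it is the following result.

\begin{proposition}\label{prop:w}
Suppose that Assumption D and \textup{(M$_\pi$)} hold and that $d\le\kappa m$. For every $a\in[0,1]$ and every fixed function $g$,
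\[
\Big\|\PP\Big[g(L)\Big\{\wh w(L,a)-\frac1{\pi_0(a\mid L)}\Big\}\Big]\Big\|_2\le\Delta_m\|g\|_{P,2},
\qquad \Delta_m=\frac{\exp(C\sqrt{\log m})}{\sqrt m}.
\]
\end{proposition}

To see why, put $W=\delta^T(\wh\gamma-\gamma)$ and $\tau=\delta^T\wh\Omega\delta$. Integration by parts gives $\EE\,WF(W)\approx\EE\,\tau F'(W)$. This is Stein's identity for a normal variable, with the observable $\tau$ in place of the variance. Hence $\EE e^{W-\tau/2}\approx1$, with an error governed by the gradient of $\tau$ in the training doses. That gradient is small because a new covariate vector spreads its influence over the whole training sample. The same gradient bound and a Poincar\'e inequality control the variance of the integral. \hfill$\square$

\medskip
We turn to power. For an integer $s\ge1$, let $\Theta_s(r)$ be the set of curves with $\sup|\theta^{(s)}|\le1$ and $\|\theta-\int\theta\|_{L_2}\ge r$.

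\begin{theorem}\label{thm:power}
Let Assumptions D, M and E hold, fix $\alpha\in(0,1)$, and put $\rho=|\int\phi\,\theta_0|$.
\begin{enumerate}
\item[(a)] $P(\wh p\le\alpha\mid\cT)=\Phi(N\rho^2/\sqrt V-z_{1-\alpha})+o_p(1)$.
\item[(b)] Let $\phi$ and the constants span the piecewise polynomials of degree less than $s$ on equal intervals, with $k\asymp n^{2/(4s+1)}$. If $\theta_0\in\Theta_s(r_n)$ and $r_nn^{2s/(4s+1)}\to\infty$, then the power tends to one.
\item[(c)] Suppose that both models are correct, $d/m\to0$ and $m/n\to0$. Then the power differs by $o(1)$ from that of the same test computed from all $n$ observations with $(1/\pi_0,\mu_0)$ in place of $(\wh w,\wh\mu)$.
\end{enumerate}
\end{theorem}

The rate in (b) is Ingster's minimax rate for ordinary regression, which is the submodel $\gamma=0$. Part (c) applies whenever $d=o(n)$, with $m=\lceil\max(\sqrt{nd},nk^{-1/4})\rceil$. In that range, sample splitting costs no power asymptotically.

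\begin{remark}\label{rem:any}
Under (M$_\pi$), Theorems~\ref{thm:null} and~\ref{thm:power}(a,b) hold for any $\wh\mu$ computed from the second training sample such that $\sup_a\|\wh\mu(\cdot,a)\|_{P,8}\le C$ with probability tending to one. The proofs use nothing else about $\wh\mu$ in this case.
\end{remark}

Next we show that a better estimate of the propensity score could not replace \eqref{eq:w}. The pseudo-outcome used by Doss et al.\ is
\[
\xi=\frac{Y-\bar\mu(L,A)}{\wh\pi(A\mid L)}\int\wh\pi(A\mid l)\,dP(l)+\int\bar\mu(l,A)\,dP(l),
\]
where $\bar\mu$ is the working outcome regression. We evaluate it at an observation independent of $\wh\pi$, as in cross-fitting. In both lower bounds we take $\psi(a)=a$ and $L=x\sim N(0,I_d)$, and this law is known to the analyst.

\begin{theorem}\label{thm:barrier}
Let $32\le d\le n$ and $\bar\mu(l,a)=1/2-a$. Let $\wh\pi>0$ be any estimator, computed from $n$ copies of $(L,A)$, for which $\xi$ is integrable given $\wh\pi$. There is a law satisfying $H_0$, Assumption D and \textup{(M$_\pi$)} under which, with probability at least $1/2$,
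\[
\int_{1/2}^1\EE(\xi\mid A=a,\wh\pi)\,da-\int_0^{1/2}\EE(\xi\mid A=a,\wh\pi)\,da\ \ge\ c\,\frac dn .
\]
Here $K$ and $c>0$ are absolute constants.
\end{theorem}

Thus a true null can produce a pseudo-outcome regression at $L_2$ distance $cd/n$ from every constant. The reason is that, for a suitable misspecification, the bias is a chi-squared divergence between two normalized densities, so its errors cannot cancel. Our weights are not subject to this normalization. By Remark~\ref{rem:any}, our test remains valid with the same $\bar\mu$.

The last theorem applies to all tests. Let $\mathcal P$ contain the laws with $\pi_0=\pi_\gamma$, $|\gamma|\le2$, $Y\in\{-1,1\}$ and $|\mu_0|\le1/2$. They satisfy Assumptions D and M with an absolute $K$.

\begin{theorem}\label{thm:lower}
Fix integers $s,\ell\ge1$ and $\alpha\in(0,1)$. There is $c>0$ such that, if $d/n\to\infty$ and
\[
r_n=c\,\{1+n(n/d)^\ell\}^{-2s/(4s+1)},
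\]
then every sequence of tests satisfies
\[
\liminf_{n\to\infty}\Big\{\sup_{P\in\mathcal P:\,H_0}P(\textup{reject})+\sup_{P\in\mathcal P:\,\theta_0\in\Theta_s(r_n)}P(\textup{accept})\Big\}\ge1-\alpha .
\]
\end{theorem}

With $\ell=1$ we have $r_nn^{2s/(4s+1)}\to\infty$. So no valid test has the power in Theorem~\ref{thm:power}(b) once $d/n\to\infty$, however slowly. If $d\ge n^{1+\epsilon}$, take $\ell\ge1/\epsilon$. Then $r_n$ is bounded away from zero, and effects of fixed size cannot be detected uniformly.

\begin{remark}
These results determine the order of the largest admissible dimension, but not the critical value of $d/n$. The constant $\kappa$ is used only to keep the Gram matrices in Lemma~\ref{lem:design} well conditioned, and we have not optimized it. Nonlinear links in the outcome working model are not covered by (M$_\mu$).
\end{remark}

\appendix

\section{Lemmas on the weights}\label{app:lemmas}

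This section uses Assumption D and $d\le\kappa m$. Neither working model need be correct. We use two standard facts about a $K$-sub-Gaussian vector $Z\in\RR^p$.
\begin{itemize}
\item[(F1)] For $m$ independent copies and $p+t\le m$, we have $\|m^{-1}\sum_jZ_jZ_j^T-\EE ZZ^T\|\le C\sqrt{(p+t)/m}$ with probability at least $1-2e^{-t}$ (Vershynin, 2012, Remark 5.40).
\item[(F2)] For a fixed matrix $D$, we have $|DZ|^2\le C(\|D\|_F^2+t\|D\|^2)$ with probability at least $1-e^{-t}$ (Hsu, Kakade and Zhang, 2012). A nonzero mean is harmless, since $|D\EE Z|\le C\|D\|_F$.
\end{itemize}

\begin{lemma}\label{lem:design}
There is $\kappa\in(0,1]$ such that, for $d\le\kappa m$, each of the events
\[
\cG=\{M\succeq cmI,\ \|\XX\|^2\le Cm\},\qquad
\cG'=\Big\{\sum_iz(L_i,A_i)z(L_i,A_i)^T\succeq cmI\Big\}
\]
has probability at least $1-Ce^{-cm}$. The sum runs over the second training sample.
\end{lemma}

\begin{proof}
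Let $\omega(a)$ be either $\sqrt{a(1-a)}\,\psi'(a)$ or $\chi(a)$. It is bounded, and $\int\omega\omega^T$ is positive definite. For a matrix $D$ put $W_a=\omega(a)^TDx$. By Cauchy--Schwarz and Assumption D,
\[
(\PP W_a^2)^2\le\PP(\pi_0W_a^2)\,\|W_a\|_{P,4}^2\|1/\pi_0\|_{P,2}\le C\,\PP(\pi_0W_a^2)\,\PP W_a^2 ,
\]
where $\pi_0=\pi_0(a\mid L)$. So $\PP(\pi_0W_a^2)\ge c|D^T\omega(a)|^2$, and integrating over $a$ gives $\EE W_A^2\ge c\|D\|_F^2$. Thus the sub-Gaussian vector $\omega(A)\otimes x$ has second moment matrix at least $cI$. Apply (F1), with $t$ a small multiple of $m$, to these two vectors and to $x$. Finally, $\XX^T\XX=I_J\otimes\sum_jx(L_j)x(L_j)^T$.
\end{proof}

The gradient $\nabla$ and the directional derivative $\partial_u=\sum_ju_j\partial_j$ refer to $(A_1,\dots,A_m)$, with the covariates and $\delta$ held fixed. For a vector made of $m$ blocks, $|\cdot|_\infty$ is the largest norm of a block. For any $\delta\in\RR^p$ put
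\begin{gather*}
\eta=\XX\wh\gamma=Hy,\qquad R=1+|\eta|_\infty,\qquad \bar H=1+\|H\|,\\
q=\XX M^{-1}\delta,\qquad v^\delta=(\delta^Tv_j)_{j\le m}=(f(A_j)^Tq_j)_{j\le m},\qquad \tau=\delta^T\wh\Omega\delta .
\end{gather*}
Then $\delta^T\wh\gamma=q^Ty$ and $\tau=v^\delta\cdot\nabla(\delta^T\wh\gamma)$.

\begin{lemma}\label{lem:deriv}
For all values of the data and all $\delta$, we have $|y|_\infty\le C\bar H$ and
\[
|\nabla(\delta^T\wh\gamma)|\le C\bar H^2R|q|,\qquad
|\tau|\le C\bar H^2\sum_j(1+|\eta_j|)|q_j|^2,\qquad
|\nabla\tau|\le C\bar H^3R|q|_\infty|q| .
\]
\end{lemma}

\begin{proof}
The bound on $y$ follows from \eqref{eq:y}. For fixed $u,\tu\in\RR^m$, let $B_u$ and $B_{u\tu}$ be block diagonal with blocks $u_jB'(A_j)$ and $u_j\tu_jB''(A_j)$. Then
\[
\|B_u\|\le C|u|_\infty,\quad \|B_u\|_F\le C|u|,\quad \|B_{u\tu}\|_F\le C|u|_\infty|\tu|,
\]
and $|B_ug|\le C|u||g|_\infty$ for every block vector $g$. Differentiating $M^{-1}$ gives $\partial_uq=-HB_uq$ and
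\[
\partial_uH=-HB_uH,\qquad
\partial_{\tu}\partial_uH=HB_{\tu}HB_uH+HB_uHB_{\tu}H-HB_{u\tu}H .
\]
Hence
\[
\|\partial_uH\|\le C\bar H^2|u|_\infty,\quad \|\partial_uH\|_F\le C\bar H^2|u|,\quad
\|\partial_{\tu}\partial_uH\|_F\le C\bar H^3|u|_\infty|\tu| .
\]
By \eqref{eq:y},
\begin{align*}
|\partial_uy_j|&\le C\{\bar H|u_j|+\|\partial_uH_{jj}\|\},\\
|\partial_{\tu}\partial_uy_j|&\le C\{\bar H|u_j\tu_j|+|u_j|\|\partial_{\tu}H_{jj}\|+|\tu_j|\|\partial_uH_{jj}\|+\|\partial_{\tu}\partial_uH_{jj}\|\}.
\end{align*}
Sum the squares over $j$, bounding the diagonal blocks by the whole matrix. Together with $\partial_{\tu}\eta=-HB_{\tu}\eta+H\partial_{\tu}y$, this gives
\begin{equation}\label{eq:four}
\begin{aligned}
|\partial_uy|&\le C\bar H^2|u|, & |\partial_{\tu}\partial_uy|&\le C\bar H^3|u|_\infty|\tu|,\\
|\partial_{\tu}q|&\le C\bar H|q|_\infty|\tu|,\qquad & |\partial_{\tu}\eta|&\le C\bar H^3R|\tu| .
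\end{aligned}
\end{equation}
Now $\partial_u(q^Ty)=-q^TB_u\eta+q^T\partial_uy$, whose absolute value is at most
$C\sum_j|q_j||u_j||\eta_j|+C\bar H^2|q||u|$. This proves the gradient bound. Taking $u=v^\delta$, for which $|u_j|\le C|q_j|$, proves the bound on $\tau$. One more derivative gives
\[
\partial_{\tu}\partial_u(q^Ty)=-(\partial_{\tu}q)^TB_u\eta-q^TB_{u\tu}\eta-q^TB_u\partial_{\tu}\eta+(\partial_{\tu}q)^T\partial_uy+q^T\partial_{\tu}\partial_uy .
\]
At $u=v^\delta$, each of the five terms is at most $C\bar H^3R|q|_\infty|q||\tu|$ in absolute value, by \eqref{eq:four}. The derivative $\partial_{\tu}\tau$ is their sum plus $(\partial_{\tu}v^\delta)\cdot\nabla(q^Ty)$. This last term obeys the same bound, because $|\partial_{\tu}v^\delta|\le C\bar H|q|_\infty|\tu|$.
\end{proof}

\begin{lemma}\label{lem:fresh}
Let $\delta=\delta(L,a,t)$ for a new copy of $L$, and fix $r\ge1$. On $\cG$, uniformly in $a$ and $t$,
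\begin{gather*}
|\wh\gamma|\le C,\qquad \|\tau\|_{P,r}+|\tr\wh\Omega|\le C\sqrt{d/m},\qquad \PP\exp(r|\delta^T\wh\gamma|+r|\tau|)\le C,\\
\big\||q|\big\|_{P,r}\le C,\qquad \big\||q|_\infty\big\|_{P,r}\le C\sqrt{\log m/m},\qquad
\|\wh w(\cdot,a)\|_{P,r}+\|1/\wh w(\cdot,a)\|_{P,r}\le C .
\end{gather*}
\end{lemma}

\begin{proof}
On $\cG$ we have $\bar H\le C$, $\|\XX M^{-1}\|\le C/\sqrt m$ and $|y|\le C\sqrt m$. So $|\wh\gamma|\le C$ and $|\eta|\le C\sqrt m$. The vector $\delta$ is $C$-sub-Gaussian. Each of the $mJ$ coordinates of $q$ is therefore $C/\sqrt m$-sub-Gaussian, which gives both bounds on $q$.

Let $D$ have block rows $(1+|\eta_j|)^{1/2}X_jM^{-1}$. Lemma~\ref{lem:deriv} gives $|\delta^T\wh\Omega\delta|\le C|D\delta|^2$ for every $\delta$, and hence $|\tr\wh\Omega|\le C\|D\|_F^2$. The numbers $\omega_j=\|X_jM^{-1}\|_F^2$ satisfy $\omega_j\le C/m$ and $\sum_j\omega_j\le Cd/m$. Thus
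\[
\|D\|_F^2\le\Big\{\sum_j(1+|\eta_j|)^2\Big\}^{1/2}\Big(\sum_j\omega_j^2\Big)^{1/2}\le C\sqrt{d/m},\qquad
\|D\|^2\le\frac{CR}m\le\frac C{\sqrt m}.
\]
By (F2), $|\tau|$ exceeds $C(\sqrt{d/m}+u/\sqrt m)$ with $\PP$-probability at most $e^{-u}$, for every $u>0$. This gives the moment and exponential bounds on $\tau$. Also $\delta^T\wh\gamma$ is $C$-sub-Gaussian. The bounds on $\wh w$ follow from $e_m(u)\le e^u$, $1/e_m(u)\le e^{-u}+1$ and Jensen's inequality in $t$.
\end{proof}

\noindent\emph{The complement of $\cG$.} We always have $\|M^{-1}\|\le1$ and $e_m\le m$. By Lemma~\ref{lem:deriv}, the variables $\wh\gamma,q,R,\tau$ and the gradients above are bounded by a fixed power of $C(m+\|\XX\|+|\delta|)$. For every $\delta$ used below and every $r=O(\log m)$, that power has $\|\cdot\|_{2r}$ norm at most $m^C$. The event $\cG^c$ therefore adds at most $m^CP(\cG^c)^{1/(2r)}\le m^Ce^{-cm/\log m}$ to the $\|\cdot\|_r$ norm of any fixed product of these variables and values of $e_m$. We absorb such terms without further comment.

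\section{Proof of Proposition~\ref{prop:w}}\label{app:prop}

\noindent\textbf{Step 1 (integration by parts).} Let $\delta$ be fixed or depend only on covariates. Let $\EE_\circ$ integrate over $A_1,\dots,A_m$ given all covariates. Put
\[
W=\delta^T(\wh\gamma-\gamma),\qquad \zeta=\delta^TM^{-1}\gamma .
\]
The derivative of the joint log density of the doses in $A_j$ is $\psi'(A_j)^TX_j\gamma$, and $v_j^\delta=0$ when $A_j\in\{0,1\}$. For every $C^1$ function $F$ of the doses, therefore,
\[
\EE_\circ\sum_j\{\partial_j(v_j^\delta F)+v_j^\delta F\,\psi'(A_j)^TX_j\gamma\}=0 .
\]
We have $\sum_j\partial_jv_j^\delta=-\delta^T\wh\gamma$ and $\sum_jv_j^\delta\psi'(A_j)^TX_j=\delta^TM^{-1}(M-I)$. Hence
\begin{equation}\label{eq:stein}
\EE_\circ\{(W+\zeta)F\}=\EE_\circ(v^\delta\cdot\nabla F),\qquad v^\delta\cdot\nabla W=\tau .
\end{equation}

\noindent\textbf{Step 2 (the fitted values).} Let $\delta^T$ be any row of $\XX$, so that $\delta^T\wh\gamma$ is a coordinate of $\eta$ and $q$ is a column of $H$. On $\cG$ we have $|q|\le C$, $|\zeta|\le C$ and, by Lemma~\ref{lem:deriv}, $|\tau|\le CR$. Take $r=\lceil\log m\rceil$ and $F=W^{2r-1}$ in \eqref{eq:stein}, and average over the covariates. H\"older's inequality gives
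\[
\|W\|_{2r}^2\le(2r-1)\|\tau\|_r+\|\zeta\|_{2r}\|W\|_{2r},
\]
so $\|W\|_{2r}\le C(r\|R\|_{2r})^{1/2}$. Also $\|\delta^T\gamma\|_{2r}\le C\sqrt r$. The constants here do not depend on $r$. Maximizing over the $mJ$ rows costs a factor $(mJ)^{1/(2r)}\le C$, so $\|R\|_{2r}\le C(r\|R\|_{2r})^{1/2}$. This norm is finite, and we conclude that
\begin{equation}\label{eq:R}
\|R\|_4\le\|R\|_{2r}\le C\log m .
\end{equation}

\noindent\textbf{Step 3 (the mean).} From now on, fix $a,t$ and let $\delta=\delta(L,a,t)$ for a new $L$. For $\lambda\in[0,1]$ put
\[
\Gamma_\lambda=\delta^T\gamma+\lambda W-\lambda^2\tau/2 .
\]
Then $\Gamma_0=\delta^T\gamma$, and $e_m(\Gamma_1)$ is the integrand in \eqref{eq:w}. By Lemma~\ref{lem:fresh}, $\|e_m(\Gamma_\lambda)\|_{P,r}\le C$ on $\cG$ for each fixed $r$. Apply \eqref{eq:stein} with $F=e_m'(\Gamma_\lambda)$. With all functions evaluated at $\Gamma_\lambda$,
\[
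\frac d{d\lambda}\EE_\circ e_m=\EE_\circ\{(W-\lambda\tau)e_m'\}
=\EE_\circ\Big\{\lambda\tau(e_m''-e_m')-\frac{\lambda^2}2e_m''\,v^\delta\cdot\nabla\tau-\zeta e_m'\Big\}.
\]
Since $e_m'=e_m-e_m^2/m$, we have $|e_m''|\le e_m'\le e_m$ and $|e_m''-e_m'|\le2e_m^2/m$. The expression in the last braces is thus bounded in absolute value by
\[
Ce_m(\Gamma_\lambda)\{|\tau|e_m(\Gamma_\lambda)/m+|q||\nabla\tau|+|\zeta|\}.
\]
On $\cG$ we have $\|\zeta\|_{P,4}\le C|M^{-1}\gamma|\le C/m$. By Lemmas~\ref{lem:deriv} and~\ref{lem:fresh}, the last display then has $\|\cdot\|_{P,2}$ norm at most $CR\sqrt{\log m/m}$. Integrate over $\lambda$, and use \eqref{eq:R} and $0\le e^u-e_m(u)\le e^{2u}/m$. This gives
\begin{equation}\label{eq:mean}
\|\EE_\circ e_m(\Gamma_1)-e^{\delta^T\gamma}\|_2\le C(\log m)^{3/2}/\sqrt m .
\end{equation}

\noindent\textbf{Step 4 (the variance).} Assume $\|g\|_{P,2}=1$ and let $F=\PP\{g\,e_m(\Gamma_1)\}$. Differentiation under the integral is justified by the polynomial bounds in Appendix~\ref{app:lemmas}, and gives
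\[
\nabla F=\PP\{g\,e_m'(\Gamma_1)\nabla(\delta^T\wh\gamma)\}-\tfrac12\PP\{g\,e_m'(\Gamma_1)\nabla\tau\}.
\]
The map $\delta\mapsto\nabla(\delta^T\wh\gamma)$ is linear. The first term is therefore its value at $\bar\delta=\PP\{g\,e_m'(\Gamma_1)\delta\}$. On $\cG$, for every unit vector $u$,
\[
|u^T\bar\delta|\le\|e_m(\Gamma_1)\|_{P,4}\|u^T\delta\|_{P,4}\le C .
\]
So $|\bar\delta|\le C$, and Lemma~\ref{lem:deriv} bounds the first term by $CR/\sqrt m$. Lemmas~\ref{lem:deriv} and~\ref{lem:fresh} bound the second by $CR\sqrt{\log m/m}$. By \eqref{eq:R},
\[
\big\||\nabla F|\big\|_4\le C(\log m)^{3/2}/\sqrt m .
\]

The ratio of the maximum to the minimum of $\pi_\gamma(\cdot\mid L_j)$ is at most $e^{C|X_j\gamma|}$. Comparison with the uniform law on $[0,1]$ shows that this density satisfies a Poincar\'e inequality with that constant. Poincar\'e inequalities pass to products, so
\[
\EE_\circ(F-\EE_\circ F)^2\le\Lambda\,\EE_\circ|\nabla F|^2,\qquad\Lambda=\max_je^{C|X_j\gamma|}.
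\]
Sub-Gaussianity gives $\|\Lambda\|_2\le\|\Lambda\|_r\le m^{1/r}e^{Cr}$ for all $r\ge2$, with $C$ independent of $r$. Take $r=\sqrt{\log m}$. By Cauchy--Schwarz, $\|F-\EE_\circ F\|_2\le m^{-1/2}e^{C\sqrt{\log m}}$.

\medskip\noindent\textbf{Step 5 (conclusion).} By \eqref{eq:mean} and Cauchy--Schwarz in $L$,
\[
\|\EE_\circ F-\PP(ge^{\delta^T\gamma})\|_2\le C(\log m)^{3/2}/\sqrt m .
\]
With Step 4, this gives $\|F-\PP(ge^{\delta^T\gamma})\|_2\le\Delta_m$ after enlarging $C$. Integrate over $t$ and use \eqref{eq:inverse}. \hfill$\square$

\section{Proof of Theorems~\ref{thm:null} and~\ref{thm:power}}\label{app:test}

We first record the behavior of the quadratic statistic for a general mean vector.

\begin{lemma}\label{lem:quad}
Let $U_1,\dots,U_N$ be independent copies of $U\in\RR^k$, with mean $\nu$ and covariance $\Sigma$. Suppose that $k\to\infty$, $k/N\to0$ and
\begin{equation}\label{eq:mom}
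cI\preceq\Sigma\preceq\EE UU^T\preceq CI,\qquad\sup_{|u|=1}\EE(u^TU)^4\le Ck,\qquad\EE|U|^4\le Ck^2 .
\end{equation}
Put $V=2\tr\Sigma^2$. Uniformly over such laws, the conditional law of $T_n^*/\sqrt V$ tends to $N(0,1)$ in probability, and for each $t$,
\[
P(T_n>t\sqrt V)=\Phi(N|\nu|^2/\sqrt V-t)+o(1).
\]
\end{lemma}

\begin{proof}
It suffices to treat an arbitrary sequence of laws. Put $\bar U_i=U_i-\nu$. Conditioning on one factor shows that $\EE(U_1^TU_2)^4$ and $\EE(\bar U_1^T\bar U_2)^4$ are at most $Ck^3$. We have
\[
T_n=\frac1N\sum_{i\ne j}\bar U_i^T\bar U_j+\frac{2(N-1)}N\sum_i\nu^T\bar U_i+(N-1)|\nu|^2 .
\]
Hall (1984, Theorem 1) shows that a standardized degenerate U-statistic with symmetric kernel $G$ is asymptotically normal if
\[
\frac{\EE[\EE\{G(U_1,U_3)G(U_2,U_3)\mid U_1,U_2\}^2]+N^{-1}\EE G(U_1,U_2)^4}{\{\EE G(U_1,U_2)^2\}^2}\to0 .
\]
For our first term, this ratio is at most $(\tr\Sigma^4+Ck^3/N)/(\tr\Sigma^2)^2\le C(1/k+k/N)$. That term divided by $\sqrt V$ therefore tends to $N(0,1)$. The second term has variance at most $CN|\nu|^2$, so it is $o_p(\sqrt k+N|\nu|^2)$. The formula for $P(T_n>t\sqrt V)$ follows along every subsequence on which $N|\nu|^2/\sqrt V$ converges in $[0,\infty]$, and hence in general.

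Next, $T_n^*=\varepsilon^TQ\varepsilon$, where $Q$ has zero diagonal and other entries $U_i^TU_j/N$. Such a form in fair signs, divided by $(2\tr Q^2)^{1/2}$, tends to $N(0,1)$ whenever $\tr Q^4/(\tr Q^2)^2\to0$ (de Jong, 1987). Put $S=\EE UU^T$. Since $|\nu|\le C$, we have $\tr S^2=\tr\Sigma^2+O(1)$. Moreover,
\[
\EE\tr Q^2=(1-1/N)\tr S^2,\qquad\Var(\tr Q^2)\le Ck^3/N,\qquad\EE\tr Q^4\le\tr S^4+Ck^3/N .
\]
For the variance, only pairs that share an index contribute. For the last bound, each cycle with four distinct indices contributes $\tr S^4/N^4$, and at most $2N^3$ other cycles are nonzero. Thus $2\tr Q^2/V\to_p1$ and $\tr Q^4=o_p(k^2)$.
\end{proof}

\noindent\textbf{Step 1 (moments).} Assumption D gives $\EE Y^4\le C$. Let $\cG''$ be the event that $\cG'$ holds and that the mean of $Y_i^2$ over the second training sample is at most $\EE Y^2+1$. Then $P(\cG'')\to1$. On $\cG''$ we have $|\wh\beta|\le C$, so $\sup_a\|\wh\mu(\cdot,a)\|_{P,8}\le C$.

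On $\cG\cap\cG''$, Lemma~\ref{lem:fresh} and the inequalities of H\"older and Jensen give, for every $a$,
\[
\PP\big[\pi_0\wh w^4\,\EE\{(Y-\wh\mu)^4\mid L,A=a,\cT\}\big]\le C,\qquad
\PP(\pi_0\wh w^2)\ge\{\PP(\pi_0^{-1}\wh w^{-2})\}^{-1}\ge c .
\]
The first bound also holds with squares in place of fourth powers. For a unit vector $u$ we have $\int(u^T\phi)^2=1$ and $\int(u^T\phi)^4\le Ck$. By Bessel's inequality, the integral term in $U_i$ has norm at most $\|\wh\mu(L_i,\cdot)\|_{L_2}$, which has a bounded fourth moment. With $|\phi|^2\le Kk$, these facts give the upper bounds in \eqref{eq:mom} conditionally on $\cT$. Conditioning also on $(L,A)$ gives the lower bound:
\[
u^T\Sigma u\ge K^{-1}\int(u^T\phi)^2\,\PP(\pi_0\wh w^2)\,da\ge c .
\]

\noindent\textbf{Step 2 (bias).} Suppose that (M$_\pi$) holds. Then $b(a)=\PP\{g_a(\wh w-1/\pi_0)\}$ with $g_a=(\mu_0-\wh\mu)(\cdot,a)\,\pi_0(a\mid\cdot)$. The function $g_a$ depends only on the second training sample, and $\|g_a\|_{P,2}\le C$ on $\cG''$. Proposition~\ref{prop:w}, applied given that sample, yields $\EE(\|b\|_{L_2}^2\mathbf 1_{\cG''})\le C\Delta_m^2$.

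Suppose instead that (M$_\mu$) holds. Then $b(a)=-(\wh\beta-\beta)^T\bar z_a$, where $\bar z_a=\PP\{z(L,a)(\pi_0\wh w-1)\}$ depends only on the first training sample. On $\cG$, testing against unit vectors gives $|\bar z_a|\le C\|\pi_0\wh w-1\|_{P,2}\le C$. Given the covariates and doses of the second sample, and on $\cG'$, the vector $\wh\beta-\beta$ has mean zero and covariance at most $CI/m$. Hence $\EE(\|b\|_{L_2}^2\mathbf 1_{\cG\cap\cG'})\le C/m$.

In both cases, Assumption E gives
\begin{equation}\label{eq:small}
N\|b\|_{L_2}^2/\sqrt k=O_p\big(k^{-1/4}e^{C\sqrt{\log n}}\big)=o_p(1).
\end{equation}

\noindent\textbf{Step 3 (level and power).} Apply Lemma~\ref{lem:quad} given $\cT$, with $\nu=\int\phi(\theta_0+b)$. This proves the claims about $V$ and $T_n^*$. Bessel's inequality gives $\big||\nu|-\rho\big|\le\|b\|_{L_2}$. The function $u\mapsto\Phi(u^2-t)$ is uniformly continuous, so \eqref{eq:small} yields
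\[
P(T_n>t\sqrt V\mid\cT)=\Phi(N\rho^2/\sqrt V-t)+o_p(1).
\]
The bootstrap limit gives $\wh p=1-\Phi(T_n/\sqrt V)+o_p(1)$. These two statements prove Theorem~\ref{thm:power}(a). Under $H_0$ we have $\rho=0$, which completes the proof of Theorem~\ref{thm:null}.

For (b), Taylor's theorem on each interval gives $\rho\ge r_n-O(k^{-s})\ge r_n/2$. Hence $N\rho^2/\sqrt k\to\infty$, and (a) applies.

\medskip\noindent\textbf{Step 4 (comparison with known nuisance functions).} Assume the conditions of (c). In \eqref{eq:stein}, take $F=W$ and sum over the coordinate vectors $\delta$. By Lemma~\ref{lem:fresh},
\[
\EE|\wh\gamma-\gamma|^2=\EE\tr\wh\Omega-\EE(\wh\gamma-\gamma)^TM^{-1}\gamma\le C\sqrt{d/m}\to0 .
\]
The same lemma and the mean value theorem give, on $\cG$,
\[
\sup_a\|\wh w(\cdot,a)-1/\pi_0(a\mid\cdot)\|_{P,8}\le C(|\wh\gamma-\gamma|+\sqrt{d/m}).
\]
Step 2 gives $|\wh\beta-\beta|^2=O_p(d/m)$. Let $U^0,\Sigma_0,V_0$ be defined using $(1/\pi_0,\mu_0)$. Applying H\"older's inequality as in Step 1, we obtain
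\[
\sup_{|u|=1}\EE[\{u^T(U-U^0)\}^2\mid\cT]\to_p0 .
\]
So $\|\Sigma-\Sigma_0\|\to_p0$ and $V/V_0\to_p1$. Under (M$_\pi$), every fixed moment of $\pi_0$ and $1/\pi_0$ is bounded, so $U^0$ also satisfies \eqref{eq:mom}. The test with known nuisance functions thus has power $\Phi(n\rho^2/\sqrt{V_0}-z_{1-\alpha})+o(1)$. Since $N/n\to1$, part (c) follows from (a). \hfill$\square$

\section{Proof of Theorem~\ref{thm:barrier}}

\noindent\textbf{Step 1 (the bias is a divergence).} Let $\gamma$ range over $\{\pm(25n)^{-1/2}\}^d$. These vectors have a common norm, at most one. They therefore give the same marginal density $\varpi$ of $A$. Since $e^{-|\gamma^Tx|}\le\pi_\gamma\le e^{|\gamma^Tx|}$, we have $c\le\varpi\le C$. Put
\[
r_\gamma(l,a)=\frac{\pi_\gamma(a\mid l)}{\varpi(a)},\qquad \wh r(l,a)=\frac{\wh\pi(a\mid l)}{\PP\wh\pi(a\mid L)} .
\]
Both integrate to one under $\PP$ for every $a$. Let $Y$ equal $\mu_0(L,A)$ plus independent standard normal noise, where $\mu_0=(a-\frac12)(r_\gamma-1)$. Then $\theta_0=0$ and Assumption D holds. Since $\mu_0-\bar\mu=(a-\frac12)r_\gamma$,
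\[
\EE(\xi\mid A=a,\wh\pi)=(a-\tfrac12)\{\PP(r_\gamma^2/\wh r)-1\}=(a-\tfrac12)\,\PP\{(r_\gamma-\wh r)^2/\wh r\}.
\]
The difference of integrals in the theorem is thus at least $\mathcal H(r_\gamma,\wh r)^2$, where $\mathcal H$ is the metric defined by
\[
\mathcal H(r,\tilde r)^2=\int_0^1|a-\tfrac12|\,\PP(\sqrt r-\sqrt{\tilde r})^2\,da .
\]

\noindent\textbf{Step 2 (the divergence cannot be small).} Gaussian integration by parts gives $\EE_\gamma\{x(A-\frac12)\}=v\gamma$, where $v=\EE\Var_\gamma(A\mid L)\ge c$ depends only on $|\gamma|$. For a unit vector $u$, Cauchy--Schwarz gives
\[
v\,u^T(\gamma-\tilde\gamma)=\int(a-\tfrac12)\varpi(a)\,\PP\{u^Tx\,(r_\gamma-r_{\tilde\gamma})\}\,da\le C\,\mathcal H(r_\gamma,r_{\tilde\gamma}).
\]
So $\mathcal H(r_\gamma,r_{\tilde\gamma})\ge c|\gamma-\tilde\gamma|$.

The Varshamov--Gilbert lemma supplies at least $2^{d/8}$ of our vectors that differ pairwise in at least $d/8$ coordinates. Their pairwise values of $\mathcal H^2$ are at least $cd/n$. Since $\Var(A\mid L)\le1/4$ throughout the family, the Kullback--Leibler divergence between any two of the laws of $n$ copies of $(L,A)$ is at most $n|\gamma-\tilde\gamma|^2/8\le d/50$. By Fano's inequality, every rule for selecting one of the vectors errs, for some $\gamma$, with probability at least
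\[
1-\frac{d/50+\log2}{(d/8)\log2}\ge\frac12 .
\]
Apply this to the rule that selects the $r_\gamma$ nearest to $\wh r$. Whenever it errs, $\mathcal H(r_\gamma,\wh r)^2\ge cd/(4n)$ for the true $\gamma$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:lower}}

The idea is that, for $d\gg n$, almost all of the index $\gamma^Tx$ behaves like an unmeasured confounder. Constants in this section depend only on $s$ and $\ell$. Let $\pi(a\mid\eta)$ be the density on $[0,1]$ proportional to $e^{a\eta}$, and let $\varphi_\sigma$ be the $N(0,\sigma^2)$ density. Let $X$ be the $n\times d$ covariate matrix. By (F1), applied to its columns, the event
\begin{equation}\label{eq:gram}
\|XX^T/d-I_n\|\le\epsilon_n,\qquad \epsilon_n=C\sqrt{n/d}\to0,
\end{equation}
has probability tending to one. Put $\sigma^2=1-\epsilon_n$ and $k=\lceil\{1+n(n/d)^\ell\}^{2/(4s+1)}\rceil$. For large $n$, $k\le n$ and $\sigma^2\geq1/2$.

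\medskip\noindent\textbf{Step 1 (two priors).} Under both priors, draw $\gamma\sim N(0,I_d/d)$. Under the null prior, set $\mu_0=0$. For the alternative prior, fix a $C^\infty$ probability density $\omega$ supported in $[-1,1]$ and a small constant $\lambda>0$. Draw independent fair signs $\varepsilon_1,\dots,\varepsilon_k$, and set
\[
\vartheta=\sum_{j=1}^k\varepsilon_j\vartheta_j,\qquad\vartheta_j(a)=\lambda k^{-s}\omega\{4(ka-j)+2\},\qquad
\mu_0(l,a)=\vartheta(a)\frac{\omega^{(2\ell)}(\gamma^Tl)}{\pi(a\mid\gamma^Tl)\,\varphi_\sigma(\gamma^Tl)} .
\]
The $\vartheta_j$ have disjoint supports. For small $\lambda$ we have $|\mu_0|\le C\lambda\le1/2$. The effect curve is $\theta_0=\vartheta I$, where
\[
I(a)=\int\omega^{(2\ell)}(\eta)\frac{\varphi_{|\gamma|}(\eta)}{\varphi_\sigma(\eta)}\int_0^1e^{(t-a)\eta}\,dt\,d\eta .
\]
With prior probability tending to one, $\big||\gamma|-1\big|\le d^{-1/4}$. On this event the first $s$ derivatives of $I$ are bounded, and the ratio of normal densities tends to one uniformly on $[-1,1]$. Integration by parts then gives, uniformly in $a$,
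\[
I(a)\to\int\omega(\eta)\int_0^1(t-a)^{2\ell}e^{(t-a)\eta}\,dt\,d\eta\ge c .
\]
Hence $\sup|\theta_0^{(s)}|\le C\lambda\le1$. The curve vanishes on at least half of $[0,1]$, so
\[
\Big\|\theta_0-\int\theta_0\Big\|_{L_2}\ge\|\theta_0\|_{L_2}/\sqrt2\ge c\lambda k^{-s}.
\]
Up to mass $o(1)$, the priors are thus supported on the two hypotheses of the theorem, provided that the constant in $r_n$ is a small multiple of $\lambda$. It remains to bound the total variation distance between the two mixture laws of the data.

\medskip\noindent\textbf{Step 2 (the hidden part of the index).} Fix $X$ satisfying \eqref{eq:gram}. The law of the doses and outcomes depends on $\gamma$ only through $X\gamma\sim N(0,XX^T/d)$. We may generate this vector as $S+\sigma Z$, where $S\sim N(0,XX^T/d-\sigma^2I_n)$ and $Z\sim N(0,I_n)$ are independent. Each $S_i$ has variance at most $2\epsilon_n$.

Adding $S$ to the data can only increase the total variation distance. Given $S$ and the signs, the units are independent. Under both priors, $A_i$ has conditional density
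\[
\int\pi(a\mid\eta)\varphi_\sigma(\eta-S_i)\,d\eta\le2+|S_i|,
\]
where we used $\pi(a\mid\eta)\le1+|\eta|$. Given the doses as well, the $Y_i$ are independent signs. Their means are zero under the null and $\vartheta(A_i)g_i$ under the alternative, where Bayes' formula gives
\[
g_i=\frac{\int\omega^{(2\ell)}(\eta)e^{\eta S_i/\sigma^2}\,d\eta}{\int\pi(A_i\mid\eta)\varphi_\sigma(\eta)e^{\eta S_i/\sigma^2}\,d\eta}.
\]
The numerator equals $(S_i/\sigma^2)^{2\ell}\int\omega(\eta)e^{\eta S_i/\sigma^2}d\eta$. Since $\pi(a\mid\eta)\varphi_\sigma(\eta)\ge c\,\omega(\eta)$, we obtain $|g_i|\le CS_i^{2\ell}$.

\medskip\noindent\textbf{Step 3 (the mixtures are close).} We finish with Ingster's second moment calculation. Put $D_j=\sum_i\vartheta_j(A_i)^2g_i^2$ and $D=\sum_jD_j^2$. Let $\tilde\vartheta$ be built from an independent set of signs $\tilde\varepsilon_j$. Given $X$, $S$ and the doses, the chi-squared divergence between the laws of the outcomes is
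\[
\EE_{\varepsilon,\tilde\varepsilon}\prod_i\{1+\vartheta(A_i)\tilde\vartheta(A_i)g_i^2\}-1
\le\EE_{\varepsilon,\tilde\varepsilon}\exp\Big(\sum_j\varepsilon_j\tilde\varepsilon_jD_j\Big)-1\le e^{D/2}-1 .
\]
The right side is at most $D$ when $D\le1$. The conditional total variation distance is therefore at most $\sqrt D$ in all cases. By Step 2 and H\"older's inequality,
\[
\EE(D\mid X)\le Ck\,\lambda^4k^{-4s}\Big(\frac{n^2}{k^2}+\frac nk\Big)\epsilon_n^{4\ell}
\le C\lambda^4\frac{\{n(n/d)^\ell\}^2}{k^{4s+1}}\le C\lambda^4 .
\]
The two mixtures are thus within total variation distance $C\lambda^2+o(1)$. Choose $\lambda$ so that $C\lambda^2\le\alpha$. The sum of the two maximal error probabilities of any test is then at least $1-\alpha-o(1)$. \hfill$\square$

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Bellec, P. C. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. \emph{Ann. Statist.} 49.
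\item Cattaneo, M. D., Jansson, M. and Ma, X. (2019). Two-step estimation and inference with possibly many included covariates. \emph{Rev. Econ. Stud.} 86.
\item Celentano, M. and Wainwright, M. J. (2023). Challenges of the inconsistency regime: novel debiasing methods for missing data models. arXiv preprint.
\item Chang, W. and Kuchibhotla, A. K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.
\item Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincar\'e inequalities. \emph{Probab. Theory Related Fields} 143.
\item Chen, X., Liu, L. and Mukherjee, R. (2024). Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv:2408.06103.
\item Colangelo, K. and Lee, Y.-Y. (2020). Double debiased machine learning nonparametric inference with continuous treatments. arXiv:2004.03036.
\item de Jong, P. (1987). A central limit theorem for generalized quadratic forms. \emph{Probab. Theory Related Fields} 75.
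\item Doss, C. R., Weng, G., Wang, L., Moscovice, I. and Chantarat, T. (2022). A nonparametric doubly robust test for a continuous treatment effect. arXiv:2202.03369.
\item Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. \emph{J. Multivariate Anal.} 14.
\item H\"ardle, W. and Mammen, E. (1993). Comparing nonparametric versus parametric regression fits. \emph{Ann. Statist.} 21.
\item Hong, Y. and White, H. (1995). Consistent specification testing via nonparametric series regression. \emph{Econometrica} 63.
\item Hsu, D., Kakade, S. M. and Zhang, T. (2012). A tail inequality for quadratic forms of subgaussian random vectors. \emph{Electron. Commun. Probab.} 17.
\item Hudson, A. et al. (2023). An approach to nonparametric inference on the causal dose response function. arXiv:2306.07736.
\item Hyv\"arinen, A. (2005). Estimation of non-normalized statistical models by score matching. \emph{J. Mach. Learn. Res.} 6.
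\item Hyv\"arinen, A. (2007). Some extensions of score matching. \emph{Comput. Statist. Data Anal.} 51.
\item Ingster, Yu. I. (1993). Asymptotically minimax hypothesis testing for nonparametric alternatives, I--III. \emph{Math. Methods Statist.} 2.
\item Jiang, K., Mukherjee, R., Sen, S. and Sur, P. (2025). A new central limit theorem for the augmented IPW estimator: variance inflation, cross-fit covariance and beyond. \emph{Ann. Statist.} 53.
\item Kennedy, E. H., Ma, Z., McHugh, M. D. and Small, D. S. (2017). Non-parametric methods for doubly robust estimation of continuous treatment effects. \emph{J. R. Stat. Soc. B} 79.
\item Lin, L., Su, F., Mou, W., Ding, P. and Wainwright, M. J. (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.
\item Liu, L., Mukherjee, R., Newey, W. K. and Robins, J. M. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.
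\item Nakamura, T. (1990). Corrected score function for errors-in-variables models. \emph{Biometrika} 77.
\item Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.
\item Rugh, H. H. (1997). Dynamical approach to temperature. \emph{Phys. Rev. Lett.} 78.
\item Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. \emph{Comm. Statist. Theory Methods} 18.
\item Su, L., Ura, T. and Zhang, Y. (2019). Non-separable models with high-dimensional data. \emph{J. Econometrics} 212.
\item Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing}. Cambridge University Press.
\item Verzelen, N. and Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. \emph{Bernoulli} 24.
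\item Westling, T. (2022). Nonparametric tests of the causal null with nondiscrete exposures. \emph{J. Amer. Statist. Assoc.} 117.
\item Zhang, Y., Liu, L. and Zhang, Z. (2026). Higher-order debiased estimators for general treatment models. arXiv:2606.01706.
\end{list}

\end{document}
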